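# Private Synthetic Data Meets Convex Queries: Optimal Rates via Universal Features

Claude

*Autonomous unpublished manuscript*

## Abstract

A private synthetic dataset is released once and then used to answer queries that were unknown at release time. We determine how accurately it can preserve the averages of all convex Lipschitz functions of the records. For $n$ records in $[0,1]^d$ and every fixed $d\ge3$, we give a polynomial-time, $\varepsilon$-differentially private mechanism with error $O((n\varepsilon)^{-2/d})$. This rate is optimal, even among approximately private mechanisms with unlimited running time. The best previous polynomial-time guarantee that we know of is $(n\varepsilon)^{-1/d}$. For $d\ge4$, we also show that no mechanism that adds Gaussian noise to a fixed list of moments can match our guarantee. The proof adapts an idea from the approximation theory of in-context learning: (i) every convex query is close to a combination of universal features with small $\ell_1$ norm, and (ii) private upper bounds on these features let a linear program fit all the queries at once.

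## 1 Introduction

### 1.1 Private synthetic data

A curator holds records $x_1,\dots,x_n\in[0,1]^d$ and wishes to publish a distribution $\nu$ in their place. The release must be differentially private, and it should satisfy
$$
\int f\,\mathrm d\nu\approx\frac1n\sum_{i=1}^n f(x_i)
$$
for every query $f$ in a large class. Accuracy is governed by $N=n\varepsilon$, where $\varepsilon$ is the privacy parameter.

Many queries in machine learning are convex functions of the record, or differences of two such functions. Examples include the absolute and quantile losses of linear predictors, the $k$-means cost, the dual potentials of optimal transport, and ReLU networks. None of these is smooth in general.

### 1.2 Optimal rates for convex queries?

**Prior work: Lipschitz queries and smooth queries.** For the class of all Lipschitz queries, the optimal error is $N^{-1/d}$ when $d\ge2$, and it can be attained efficiently (Boedihardjo et al., 2024; He et al., 2023). Under approximate privacy, bounded derivatives up to order $k$ improve the exponent to $\min\{1,k/d\}$ (Ding et al., 2026a). That result does not help with convex queries, since smoothing their kinks brings the error back to $N^{-1/d}$.

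One can instead apply a generic query-release mechanism (Hardt and Rothblum, 2010; Zou, 2026) to an $\alpha$-net of convex functions. Such a net has $\exp(\Theta(\alpha^{-d/2}))$ elements (Bronshtein, 1976). The resulting error is $N^{-2/(d+4)}$ up to logarithms, and the running time is exponential in a power of $N$.

**Can convexity replace smoothness?** Ding et al. (2026b) ask, for a given query class, which moments should be matched and what accuracy is possible. Convex functions are a basic test case. They have the metric entropy of twice-differentiable functions, which suggests the rate $N^{-2/d}$. However, a convex function can have a kink along a curved surface, and the data may concentrate near that surface. A mechanism must then locate the data very precisely in a direction that it does not know beforehand. To our knowledge, the optimal rate had not been determined, even without computational constraints.

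### 1.3 An overview of our main contributions

We settle this question for every fixed $d\ge3$, with no logarithmic loss.

| Method | Error on convex queries | Time for fixed $d$ |
|---|---|---|
| Mechanisms for Lipschitz queries | $N^{-1/d}$ | polynomial |
| Generic query release on a net | $N^{-2/(d+4)}$, up to logarithms | superpolynomial |
| This paper | $N^{-2/d}$, optimal | polynomial |

Our starting point is the approach of Li et al. (2025) to in-context learning. They fix one set of features for a whole function class, represent each function with small $\ell_1$ norm, and thereby reduce learning to a convex program.

We use this idea in its dual form. We construct polynomially many features that represent every convex query to accuracy $\alpha$ with $\ell_1$ norm $O(\alpha^{1-d/2})$. If each feature average could be measured with error $1/N$, all queries would have error
$$
\alpha+\alpha^{1-d/2}/N,
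$$
whose minimum has order $N^{-2/d}$. A record touches too many features to allow this directly. We show that weaker, one-sided measurements suffice and can be made under pure privacy.

### 1.4 Related work

**Private query release.** Recent moment-matching mechanisms include those of Ding et al. (2026a,b) and Rosenblatt et al. (2026). Multiscale mechanisms appear in Błasiok et al. (2019) and He et al. (2023).

Our main subroutine is a variant of private multiplicative weights (Hardt and Rothblum, 2010). Its closest relative is the mechanism of Ghazi et al. (2025), which achieves relative error with a polylogarithmic additive term under approximate privacy. Charging a record only for the updates that involve it goes back to Gupta et al. (2010); see also Kaplan et al. (2021). Turning such a one-sided analysis into pure privacy by subsampling is an idea of Ghazi et al. (2024).

**Approximation of convex functions.** Our features are adapted to Macbeath regions, a standard tool in convex approximation (Arya et al., 2017). We count these regions using the Hessian of a logarithmic Laplace transform, in the spirit of Klartag (2006) and Bubeck and Eldan (2015). Kur and Putterman (2022) used a polynomial-size family of simplices for non-private convex regression.

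### 1.5 Notation

We write $|v|$ for the Euclidean norm, $\|A\|$ for the spectral norm, and $[t]_+=\max\{t,0\}$. For a measure $\rho$, we put $\rho(g)=\int g\,\mathrm d\rho$ and let $\rho_Q$ be its restriction to $Q$. The Laplace distribution with scale $b$ is $\mathrm{Lap}(b)$.

Unless stated otherwise, constants depend only on $d$, including those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$. Symmetric matrices are compared in the positive semidefinite order. Invertible matrices $A,B$ are *$K$-equivalent* if $K^{-1}|Bv|\le|Av|\le K|Bv|$ for all $v$.

## 2 Problem formulation

### 2.1 Setting: private release for convex queries

- *Data.* The dataset consists of $n$ records in $\mathcal X=[0,1]^d$. Its counting measure is $\mu$. We assume $0<\varepsilon\le1$ and $N=n\varepsilon\ge1$.
- *Queries.* The class $\mathcal F$ consists of all convex $1$-Lipschitz functions on $\mathcal X$. For probability measures $P,P'$, define
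$$
\mathsf D(P,P')=\sup_{f\in\mathcal F}|P(f)-P'(f)|.
$$
- *Privacy.* A mechanism is $(\varepsilon,\delta)$-differentially private if $\mathbb P_\mu(E)\le e^\varepsilon\mathbb P_{\mu'}(E)+\delta$ for every output event $E$, whenever $\mu'$ is obtained by replacing one record of $\mu$. We omit $\delta$ when it is zero. For subroutines, *add/remove privacy* means the same condition for adding or removing one record.

We use the Laplace mechanism, basic composition and group privacy in their standard forms (Dwork and Roth, 2014). Running time counts arithmetic operations and draws of noise.

**Goal.** We seek a private probability measure $\nu$ that minimizes $\mathbb E\,\mathsf D(\mu/n,\nu)$ in the worst case over datasets.

### 2.2 The feature dictionary

**Shapes.** List the integer $d\times d$ matrices whose singular values are all at least $1$, in order of increasing norm. Keep each matrix that is not $2$-equivalent to one kept earlier. We call the kept matrices *shapes*. They have two properties.

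- **(S1)** At most $C(d,K)$ shapes are $K$-equivalent to a given invertible matrix $B$. Indeed, the corresponding matrices $AB^{-1}$ have norm at most $K$, and their mutual distances are at least $1/(2K)$.
- **(S2)** For each symmetric $H\succeq I$, some shape $A$ satisfies $20d\,|H^{1/2}v|\le|Av|\le84d\,|H^{1/2}v|$ for all $v$. To find it, round the entries of $41d\,H^{1/2}$ and pass to a $2$-equivalent shape.

**Boxes.** Put $h_j=2^{-j}$. A *box* $R$ is specified by a level $j\ge0$, a shape $A_R$, and a vector $z\in\mathbb Z^d$, through
$$
\xi_R(x)=A_Rx/h_j-z,\qquad R=\xi_R^{-1}([-1,1]^d).
$$
Fix a piecewise polynomial $C^{d+1}$ function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Write $\chi_R=\chi\circ\xi_R$.

A *neighbor* of $R$ is another box, of level $j$ or $j-1$, that meets $R$ and whose shape is $K_0$-equivalent to $A_R$. The constant $K_0$ is fixed in Appendix A.1. By (S1), each box has $O(1)$ neighbors.

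**Features.** The features attached to $R$ are
$$
\phi=\chi_R\cdot\omega_s(\xi_R)\prod_{R'\text{ neighbor of }R}g_{R'},
\qquad
\omega_s(\xi)=\prod_{i=1}^d\frac{1+s_i\xi_i}{2},
\tag{1}
$$
where $s\in\{-1,1\}^d$ and each $g_{R'}$ is one of $1$, $\chi_{R'}$ and $1-\chi_{R'}$. Different choices count as different features. All features take values in $[0,1]$.

### 2.3 Key quantities

**Scales.** Let $J\ge0$ be the least integer with $2^{Jd}\ge N$, and set
$$
\alpha=h_J^2\asymp N^{-2/d},\qquad r_j=h_j^2/\alpha=4^{J-j}\quad(0\le j\le J).
$$
These definitions give
$$
h_j^{2-d}/\varepsilon\lesssim n\alpha\,r_j^{1-d/2}.
\tag{2}
$$
Let $\mathcal Q_j$ be the partition of $\mathcal X$ into dyadic cubes of side $h_j$, with boundaries assigned consistently across levels.

**Aspect.** The *aspect* $a_\phi$ of a feature attached to $R$ is the least power of two that is at least $\|A_R\|$. For $Q\in\mathcal Q_j$ and a power of two $a\ge1$, let $\mathcal D(Q,a)$ consist of the level-$j$ features with $a_\phi\le a$ whose box meets $Q$.

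There are at most $(2a+1)^{d^2}$ relevant shapes, each with $O(a^d)$ boxes meeting $Q$. Thus
$$
|\mathcal D(Q,a)|\lesssim a^{d^2+d}.
\tag{3}
$$
After rescaling $Q$ to unit side length, (1) gives the following property.

- **(F)** The partial derivatives of $\phi$ of order $i\le d+1$ are $O(a_\phi^i)$, and $\phi$ is supported in a slab of width $O(1/a_\phi)$.

## 3 Main results: optimal private release for convex queries

**Theorem 1.** *Fix $d\ge3$. There is an $\varepsilon$-differentially private mechanism whose output $\nu$ satisfies, for every dataset,*
$$
\mathbb E\,\mathsf D(\mu/n,\nu)\lesssim(n\varepsilon)^{-2/d}.
$$
*The measure $\nu$ is supported on $O(N^2)$ points. The running time is $O(n^{Cd})$ for an absolute constant $C$.*

Rounding the weights of $\nu$ gives an unweighted dataset of size $O(N^3)$ with the same guarantee.

**Theorem 2.** *Let $d\ge1$ and $\delta\le\varepsilon/6$. Every $(\varepsilon,\delta)$-differentially private mechanism has expected error $\gtrsim(n\varepsilon)^{-\min\{1,2/d\}}$ on some dataset.*

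Theorem 2 follows from a standard reconstruction argument that uses only smooth queries. The next result exploits the kinks.

**Theorem 3.** *Fix $d\ge4$. There are pairs $(n,\varepsilon)$ with $n\to\infty$ and $\varepsilon\asymp n^{-1/4}$ for which the following holds. Let $\Psi$ be any measurable map from $\mathcal X$ to the unit ball of a Euclidean space. Every mechanism that sees the data only through*
$$
\sum_{i=1}^n\Psi(x_i)+\mathcal N(0,\varepsilon^{-2}I)
$$
*has expected error $\gtrsim(n\varepsilon)^{-4/(3d-3)}$ on some dataset.*

Both lower bounds are proved in Appendix B.

**One release for many tasks.** As shown in Appendix C, the output of Theorem 1 simultaneously preserves the following quantities, with expected uniform error $O(N^{-2/d})$:

- the average $k$-means cost, for every $k$ and every set of centers in $\mathcal X$;
- the squared distance $W_2^2(\cdot,\pi)$ to every probability measure $\pi$ on $\mathcal X$;
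- the average of every ReLU network of path norm at most $1$, at any depth and width;
- the average of every function whose first and second derivatives are bounded by $1$.

Taking $\pi=\mu/n$ gives $\mathbb E\,W_2(\mu/n,\nu)\lesssim N^{-1/d}$. The same release is therefore also rate-optimal for Lipschitz queries.

**Comparison with moment matching.** We have $4/(3d-3)<2/d$ for $d\ge4$. In the regime of Theorem 3, Gaussian perturbation of fixed moments thus loses a power of $N$, whichever moments and fitting procedure are used.

**A glimpse of the technique.** At each scale, the features representing a query form a partition of unity. Their total mass is known, so upper bounds on all of them also control their deficits. Upper bounds can be found with multiplicative updates that only increase weights. Each record's privacy cost is then controlled by the logarithm of its final weight.

## 4 Analysis

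We represent the queries, measure the features, and fit a distribution to the measurements. The lemmas are proved in Appendix A.

**Step 1: representing every convex query with universal features.**

**Lemma 1.** *There is a constant $C_0\ge1$ with the following property. Let $f\in\mathcal F$ satisfy $f(0)=0$. For each $0\le j\le J$ and $Q\in\mathcal Q_j$, there are a power of two $a_Q\le C_0/h_j$, a set $\Phi_Q\subseteq\mathcal D(Q,a_Q)$, coefficients $|c_\phi|\lesssim h_j^2$, and a number $E_Q$, such that $\sum_{\phi\in\Phi_Q}\phi=1$ on $Q$ and*
$$
\Big|f-\sum_{j=0}^J\sum_{Q\in\mathcal Q_j}\mathbf 1_Q\sum_{\phi\in\Phi_Q}c_\phi\phi\Big|\le\alpha\quad\text{on }\mathcal X.
\tag{4}
$$
*Moreover, $|\Phi_Q|\le C_0a_Q^d$, and*
$$
\sum_{Q\in\mathcal Q_j}E_Q\lesssim h_j^{-d},\qquad
a_Q\le\sum_{\phi\in\Phi_Q}a_\phi\lesssim E_Q,\qquad
|\Phi_Q|\lesssim\sqrt{E_Q}.
\tag{5}
$$

The coefficients therefore have $\ell_1$ norm $O(\alpha^{1-d/2})$, even when each is weighted by its aspect. Features of large aspect are harder to measure privately, but a query can use only a few of them.

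**Step 2: measuring thick features with Laplace noise.** In Steps 2 and 3, fix $Q$ and $a$, and write $\mathcal D=\mathcal D(Q,a)$ and $m=\mu(Q)$. Given $\varepsilon',p\in(0,1]$ and $\beta\in(0,1/10]$, put
$$
\zeta=\frac{\beta}{C_0a^d},\qquad \Lambda=C_1\log\frac{a}{\beta p},
$$
where $C_1$ is sufficiently large.

**Lemma 2.** *There is an $(\varepsilon'/2)$-add/remove-private procedure, using only the records in $Q$, that outputs $\widehat m$ and $(Y_\phi)_{\phi\in\mathcal D}$. For a constant $C_2\ge50$, with probability at least $1-p/2$,*
$$
|\widehat m-m|\le\frac{C_2\Lambda^2}{\varepsilon'},\qquad
|Y_\phi-\mu_Q(\phi)|\le\beta\zeta m+\frac{C_2\Lambda^2}{\varepsilon'}a_\phi^{(d-1)/2}\quad\text{for all }\phi\in\mathcal D.
$$

Call $\phi$ *thick* if $a_\phi^{(d-1)/2}\le\beta^{-2}$, and *thin* otherwise. Define
$$
\sigma_\phi=\frac{C_2\Lambda^2}{\varepsilon'}\min\big\{a_\phi^{(d-1)/2},\,\beta^{-2}\big\}.
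\tag{6}
$$

**Step 3: bounding all features by one-sided multiplicative weights.** By (F), we can partition $Q$ into a family $\mathcal U$ of $O((a/\zeta)^d)$ subcubes, on each of which every feature varies by at most $\zeta$. On each subcube, put
$$
\phi^+=\min\{1,\phi(\text{center})+\zeta\}.
$$
Then $\phi\le\phi^+\le\phi+2\zeta$ and $\zeta\le\phi^+\le1$. Consider the following procedure.

1. Run the procedure of Lemma 2. Also keep each record in $Q$ independently with probability $q=\varepsilon'/4$, obtaining a counting measure $\mu'$.
2. Initialize $W\equiv1$ on $\mathcal U$ and $S=0$. Let $v_\phi$ always denote the average of $\phi^+$ under the current normalized weights $W$.
3. Scan $\mathcal D$ in a fixed order. For thick $\phi$, set $Y=Y_\phi$. For thin $\phi$, set $Y=(\mu'(\phi)+Z)/q$, with fresh $Z\sim\mathrm{Lap}(10\Lambda/\beta^2)$. Say that $\phi$ *fires* if
$$
Y>(1+5\beta)\,\widehat m\,v_\phi+3\sigma_\phi.
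$$
In that case, add $v_\phi$ to $S$, multiply $W$ by $1+\beta\phi^+$, and restart the scan.
4. Stop when a full scan has no firing, or as soon as $S>2\Lambda/\beta^2$. Output $u_\phi=(1+8\beta)v_\phi$ for all $\phi\in\mathcal D$.

**Lemma 3.** *This procedure is $\varepsilon'$-add/remove-private and makes at most $T=|\mathcal D|(2\Lambda/(\beta^2\zeta)+2)$ tests. Its output has two properties.*

*(i) Always, every $\Phi\subseteq\mathcal D$ that sums to $1$ on $Q$ and has $|\Phi|\le C_0a^d$ satisfies $\sum_{\phi\in\Phi}u_\phi\le1+12\beta$.*

*(ii) With probability at least $1-p$, we have $\mu_Q(\phi)\le mu_\phi+7\sigma_\phi$ for all $\phi\in\mathcal D$.*

**Step 4: fitting a measure by linear programming.** We can now state the full mechanism. Partition $\mathcal X$ into cubes of side $\alpha$, and let $\mathcal G$ be the set of their $O(N^2)$ centers. Move each record to the center of its cube. This changes query averages by $O(\alpha)$. From now on, $\mu$ denotes the rounded data.

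Let $\gamma=1/100$, and let $c_0$ be a small absolute constant. For every $0\le j\le J$, every $Q\in\mathcal Q_j$, and every power of two $1\le a\le C_0/h_j$, run Step 3 independently with
$$
\varepsilon'=\varepsilon_{j,a}=c_0\varepsilon(r_ja)^{-\gamma},\qquad
\beta=\beta_j=\frac{r_j^{-1-\gamma}}{10},\qquad
p=\frac{1}{|\mathcal D(Q,a)|\,(r_ja)^2}.
\tag{7}
$$
Denote its outputs by $u_\phi^{Q,a}$ and the quantities (6) by $\sigma_\phi^{Q,a}$. Also release $\widehat n_Q=\mu(Q)+\mathrm{Lap}(1/\varepsilon_{j,1})$. Define
$$
\mathcal V(\rho)=\sum_{j=0}^Jh_j^2\sum_{Q\in\mathcal Q_j}\Big\{|\rho(Q)-\widehat n_Q|+\sum_a\sum_{\phi\in\mathcal D(Q,a)}\big[\rho_Q(\phi)-\rho(Q)u_\phi^{Q,a}-7\sigma_\phi^{Q,a}\big]_+\Big\}.
$$
Minimize $\mathcal V$, to additive accuracy $n\alpha$, over nonnegative measures of mass $n$ on $\mathcal G$. This is a linear program. Call its solution $\widehat\rho$, and output $\nu=\widehat\rho/n$.

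**Lemma 4.** *For every realization of the released values, and all nonnegative measures $\rho,\rho'$ of mass $n$ on $\mathcal G$,*
$$
\sup_{f\in\mathcal F}|\rho(f)-\rho'(f)|\lesssim n\alpha+\mathcal V(\rho)+\mathcal V(\rho').
$$

**Step 5: putting everything together.**

*Privacy.* A record belongs to one cube at each level, and a replacement is one removal followed by one addition. Including the noisy counts, the total privacy loss is at most $4\sum_{j,a}\varepsilon_{j,a}$. Both sums are geometric, so this is at most $\varepsilon$ when $c_0$ is small enough. The linear program is post-processing.

*Accuracy.* If Lemma 3(ii) holds for $(Q,a)$, the corresponding positive parts in $\mathcal V(\mu)$ vanish. Otherwise, each is at most $\mu(Q)$. By (2) and (7),
$$
\mathbb E\,\mathcal V(\mu)\lesssim\sum_jh_j^2\Big(\frac{h_j^{-d}r_j^\gamma}{\varepsilon}+n\sum_a(r_ja)^{-2}\Big)
\lesssim n\alpha\sum_j\big(r_j^{1-d/2+\gamma}+r_j^{-1}\big)\lesssim n\alpha.
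$$
Since $\mathcal V(\widehat\rho)\le\mathcal V(\mu)+n\alpha$, Lemma 4 gives $\mathbb E\,\mathsf D(\mu/n,\nu)\lesssim\alpha$.

*Running time.* We have $a\lesssim N^{1/d}$ and $1/\beta_j\lesssim N^{3/d}$. The dictionaries, the partitions $\mathcal U$, the moments in Appendix A.2, the numbers of tests and the linear program all have size $O(N^{Cd})$ for an absolute constant $C$. This proves Theorem 1. ∎

**Remark (dimensions one and two).** For $d\le2$, choose $J$ so that $\alpha\asymp1/N$. Use $\beta=\alpha/10$, $p=\alpha/|\mathcal D|$, and equal budgets $\varepsilon'\asymp\varepsilon/\log^2(2N)$. Then $\sigma_\phi\lesssim a_\phi\log^4(2N)/\varepsilon$ and $\mathbb E\,\mathcal V(\mu)\lesssim\log^3(2N)/\varepsilon$. Inequalities (5) and (14) give error $O(\log^5(2N)/N)$, which matches Theorem 2 up to logarithms.

## 5 Discussion

In every fixed dimension $d\ge3$, convex queries can be released privately at the same rate as twice-differentiable queries, and in polynomial time. The dictionary does not depend on the data or the query. The measurements of its thin features are adaptive, and Theorem 3 shows that fixed moments with Gaussian noise cannot replace them in general.

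Several questions remain. The exponent in our running time grows with $d$, and the constants are large. It would be valuable to attain the same accuracy in nearly linear time. We have also not determined the logarithmic factors for $d\le2$.

## Appendix A. Proof of key lemmas

### A.1 Proof of Lemma 1

Extend $f$ to $\mathbb R^d$ by $x\mapsto\inf_{y\in\mathcal X}\{f(y)+|x-y|\}$, which is convex and $1$-Lipschitz. For each $x$, fix a supporting affine function $\ell_x$ of $f$ at $x$. The following lemma is proved in Appendix A.1.1.

**Lemma 5.** *For each $h\in(0,1]$ there is a continuous field of symmetric matrices $H_h(x)$ such that:*

*(a) $I\preceq H_h(x)\preceq Ch^{-2}I$ and $\int_{[-1,2]^d}\det H_h\lesssim1$;*

*(b) if $|H_h(x)^{1/2}(y-x)|\le h/5$, then $H_h(y)\asymp H_h(x)$ and $|f(y)-\ell_x(y)|\le h^2$;*

*(c) $H_{2h}(x)\asymp H_h(x)$ when $h\le1/2$.*

**Selecting boxes.** Write $H_j=H_{h_j}$. For each $x\in\mathcal X$, choose a shape for $H_j(x)$ by (S2), and a level-$j$ box $R$ of that shape with $\chi_R(x)=1$. Let $\mathcal S_j$ be the set of boxes obtained. It is finite because $\|A_R\|\lesssim1/h_j$.

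For each $R\in\mathcal S_j$, fix a point $x_R$ that produced it. Put $\ell_R=\ell_{x_R}$ and $R^+=\xi_R^{-1}([-2,2]^d)$. If $y\in R^+$, then $|A_R(y-x_R)|\le3\sqrt d\,h_j$. Hence (S2) and Lemma 5 give
$$
H_j(y)\asymp A_R^\top A_R,\qquad |f(y)-\ell_R(y)|\le h_j^2,\qquad |y-x_R|\le h_j/5.
\tag{8}
$$
By (8) and (S1), each point lies in $O(1)$ boxes of $\mathcal S_j$. By (8) and Lemma 5(c), if $R\in\mathcal S_j$ meets $R'\in\mathcal S_j\cup\mathcal S_{j-1}$, then their shapes are $K_0$-equivalent for a constant $K_0$ depending only on $d$. This is the constant used in Section 2.2.

**The expansion.** Order each $\mathcal S_j$ arbitrarily, and define
$$
\psi_R=\chi_R\prod_{R'\in\mathcal S_j,\ R'<R}(1-\chi_{R'}),\qquad f_j=\sum_{R\in\mathcal S_j}\psi_R\ell_R.
$$
On $\mathcal X$ we have $\sum_R\psi_R=1-\prod_R(1-\chi_R)=1$. Thus $|f-f_j|\le h_j^2$ there.

The weights $\omega_s$ sum to one and reproduce affine functions from their values at the vertices. For $j\ge1$, it follows that on $\mathcal X$,
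$$
f_j-f_{j-1}=\sum_{R,R',s}(\ell_R-\ell_{R'})\big(\xi_R^{-1}(s)\big)\cdot\psi_R\psi_{R'}\,\omega_s(\xi_R).
\tag{9}
$$
The sum runs over intersecting $R\in\mathcal S_j$ and $R'\in\mathcal S_{j-1}$, and over $s\in\{-1,1\}^d$.

Each product $\psi_R\psi_{R'}\omega_s(\xi_R)$ has the form (1), because factors from boxes disjoint from $R$ equal one on $R$. Distinct triples give distinct features, and these features sum to one on $\mathcal X$. At level zero, we expand $f_0$ in the features $\psi_R\omega_s(\xi_R)$. Their coefficients are $O(1)$ because $f(0)=0$.

To bound the coefficients in (9), take $y\in R\cap R'$ and $x\in R$. The point $x'=y+(x-y)/(K_0\sqrt d)$ lies in $R\cap(R')^+$. By (8), the affine function $\ell_R-\ell_{R'}$ has absolute value at most $5h_j^2$ at both $y$ and $x'$. It is therefore $O(h_j^2)$ at $x$.

Let $\Phi_Q$ consist of these level-$j$ features whose box meets $Q$, and let $a_Q$ be their largest aspect. Telescoping proves (4).

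**Counting.** Let $3Q$ be the concentric cube of side $3h_j$, and put
$$
E_Q=h_j^{-d}\int_{3Q}\det H_j.
$$
Lemma 5(a) gives $\sum_QE_Q\lesssim h_j^{-d}$.

Write $D_R=|\det A_R|$. Then $\|A_R\|\le D_R\le\|A_R\|^d$ and $\mathrm{vol}(R)=(2h_j)^d/D_R$. By (8), we have $h_j^{-d}\int_R\det H_j\asymp D_R$, and selected boxes meeting $Q$ lie in $3Q$. Summing over these boxes and using their bounded overlap gives
$$
\sum_RD_R\lesssim E_Q,\qquad \sum_RD_R^{-1}\lesssim1.
$$
The first inequality bounds the sum of their aspects. By Cauchy–Schwarz, the two together bound their number by $O(\sqrt{E_Q})$. The second also bounds their number by $O(a_Q^d)$. Each box contributes $O(1)$ features, so all the claims follow for a large enough $C_0$. ∎

#### A.1.1 Proof of Lemma 5

**A local norm.** Put $F(x)=f(x)+|x|^2/2$ and
$$
\Delta(x,v)=F(x+v)+F(x-v)-2F(x).
$$
This function is even and convex in $v$, and $|v|^2\le\Delta(x,v)\le2|v|+|v|^2$. Let $\|\cdot\|_x$ be the norm with unit ball $\{v:\Delta(x,v)\le h^2\}$. Then
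$$
|v|/h\le\|v\|_x\le3|v|/h^2.
\tag{10}
$$
By convexity, replacing $h$ with $2h$ changes this norm by a factor of at most $4$. If $\|v\|_x\le1$, then
$$
0\le f(x+v)-\ell_x(x+v)\le f(x+v)+f(x-v)-2f(x)\le h^2.
$$

Fix $\theta_0\in\partial F(x)$ and put $G(y)=F(y)-F(x)-\langle\theta_0,y-x\rangle$. Then $G\ge0$ everywhere, and $G(x+v)\le h^2$ when $\|v\|_x\le1$.

Suppose $\|y-x\|_x\le t<1$ and $\|w\|_x\le1-t$. Then $\Delta(y,w)\le G(y+w)+G(y-w)\le2h^2$, so $\|w\|_y\le2$. Hence
$$
\|\cdot\|_y\le\frac{2}{1-t}\|\cdot\|_x.
$$
For $t=1/5$ this gives $\|x-y\|_y\le1/2$, and the same argument applies with $x$ and $y$ exchanged. The two norms are thus within a factor of $4$ whenever $\|y-x\|_x\le1/5$.

**Realizing the norm as a Hessian.** The convex conjugate $F^*$ is finite and satisfies $F^*(\theta)\ge[|\theta|-1]_+^2/2$. Therefore
$$
\mathcal L(x)=h^2\log\int_{\mathbb R^d}\exp\Big(\frac{\langle\theta,x\rangle-F^*(\theta)}{h^2}\Big)\,\mathrm d\theta
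$$
is smooth. Fix $x$ and put $V(\theta)=F(x)+F^*(\theta)-\langle\theta,x\rangle$. This function is convex and nonnegative, and $V(\theta_0)=0$. Under the density proportional to $e^{-V/h^2}$,
$$
\nabla\mathcal L(x)=\mathbb E\,\theta,\qquad \nabla^2\mathcal L(x)=h^{-2}\operatorname{Cov}(\theta).
$$

Let $\Gamma=\{V\le h^2\}$, a convex body. Fix $v$ with $\|v\|_x=1$, and let $w=\max_{\theta,\theta'\in\Gamma}\langle\theta-\theta',v\rangle$. We claim that
$$
h^2/2\le w\le3h^2.
\tag{11}
$$
Every $\theta\in\Gamma$ satisfies $\pm\langle\theta,v\rangle\le F(x\pm v)-F(x)+h^2$. Since $\Delta(x,v)=h^2$, this gives the upper bound.

For the lower bound, change the sign of $v$ if necessary so that $G(x+v)\ge h^2/2$. Choose $\theta_1\in\partial F(x+v)$ and put $b=\langle\theta_1-\theta_0,v\rangle$. Then $V(\theta_1)=b-G(x+v)$, so $b\ge h^2/2$ and $V(\theta_1)\le b$. By convexity, $\theta_0+\min\{1,h^2/b\}(\theta_1-\theta_0)$ lies in $\Gamma$. Thus $w\ge\min\{b,h^2\}$, proving (11).

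For $t\ge1$, convexity gives $\{V\le th^2\}\subseteq\theta_0+t(\Gamma-\theta_0)$. Summing over the shells $\{(t-1)h^2\le V<th^2\}$, for $t=1,2,\dots$, yields
$$
\int e^{-V/h^2}\asymp\mathrm{vol}(\Gamma),\qquad \mathbb E\langle\theta-\theta_0,v\rangle^2\lesssim w^2.
$$
For any real $b'$, some $\theta'\in\Gamma$ satisfies $|\langle\theta',v\rangle-b'|\ge w/2$. The set $\theta'+(\Gamma-\theta')/4\subseteq\Gamma$ has probability $\gtrsim1$, and on it $|\langle\theta,v\rangle-b'|\ge w/4$. Hence $\operatorname{Var}\langle\theta,v\rangle\asymp w^2$.

By homogeneity, (10) and (11), we conclude that for all $v$,
$$
v^\top\nabla^2\mathcal L(x)v\asymp h^2\|v\|_x^2,\qquad |\nabla\mathcal L(x)-\theta_0|\lesssim1.
$$
Since $|\theta_0|\le|x|+1$, the map $\nabla\mathcal L$ sends $[-1,2]^d$ into a ball of radius $O(1)$. It is injective because its Jacobian is positive definite. Changing variables gives $\int_{[-1,2]^d}\det\nabla^2\mathcal L\lesssim1$.

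Finally, set $H_h=C\nabla^2\mathcal L$, with $C$ large enough that $v^\top H_h(x)v\ge h^2\|v\|_x^2$. The determinant bound and the properties of the local norm give (a)–(c). ∎

### A.2 Proof of Lemma 2

Rescale $Q$ to the unit cube. On each dyadic subcube of side $2^{-i}$, let $T_i\phi$ be the degree-$d$ Taylor polynomial of $\phi$ at its center. By (F),
$$
|T_i\phi-\phi|\le C(a_\phi2^{-i})^{d+1}.
$$
Let $i_*\ge\log_2a$ be the least integer with $C(a2^{-i_*})^{d+1}\le\beta\zeta$. For large $C_1$, we have $i_*+1\le\Lambda$.

For each subcube of level $0\le i\le i_*$, consider all monomials of degree at most $d$ in its local coordinates, scaled to $[0,1]^d$. Release the sum of each monomial over the records in that subcube, with independent Laplace noise of scale
$$
b=2\binom{2d}{d}\Lambda/\varepsilon'.
$$
One record changes at most $\binom{2d}{d}\Lambda$ sums, each by at most one. The release is therefore $(\varepsilon'/2)$-add/remove-private. Let $\widehat m$ be the noisy constant moment at level zero.

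With $i_0=\log_2a_\phi$, write
$$
T_{i_*}\phi=T_{i_0}\phi+\sum_{i=i_0+1}^{i_*}(T_i\phi-T_{i-1}\phi).
$$
Expand the level-$i$ term in the level-$i$ monomials, and let $Y_\phi$ be the corresponding combination of noisy moments. Its bias is at most $\beta\zeta m$.

On each subcube, the level-$i$ term is a polynomial bounded by $O((a_\phi2^{-i})^{d+1})$. Its coefficients obey the same bound, by equivalence of norms in finite dimensions. The term vanishes outside a slab of width $O(1/a_\phi)$, so only $O(2^{id}/a_\phi)$ subcubes contribute. The full coefficient vector $c$ thus satisfies
$$
|c|^2\lesssim\sum_{i\ge i_0}\frac{2^{id}}{a_\phi}(a_\phi2^{-i})^{2d+2}\lesssim a_\phi^{d-1}.
$$
If $c\ne0$, the noise $X$ in $Y_\phi$ satisfies
$$
\mathbb E\,e^{X/(2b|c|)}=\prod_l\Big(1-\frac{c_l^2}{4|c|^2}\Big)^{-1}\le\frac43.
$$
Hence $\mathbb P(|X|>2b|c|\Lambda)\le3e^{-\Lambda}$. Also, $\mathbb P(|\widehat m-m|>b\Lambda)=e^{-\Lambda}$. A union bound using (3) finishes the proof. ∎

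### A.3 Proof of Lemma 3

Take $C_1$ large enough that $\Lambda\ge\max\{1,\log|\mathcal U|,\log(6T/p)\}$. This is possible by (3).

Each firing increases $S$ by at least $\zeta$, which gives the bound on the number of tests. For part (i), we have $\sum_{\phi\in\Phi}\phi^+\le1+2\beta$. Therefore $\sum_{\phi\in\Phi}u_\phi\le(1+8\beta)(1+2\beta)\le1+12\beta$.

**A pointwise bound on the updates.** A firing multiplies the total weight by $1+\beta v_\phi$. Every weight is thus at most $|\mathcal U|e^{\beta S}$. Since $\log(1+\beta t)\ge\beta t/(1+\beta)$ for $t\in[0,1]$, at all times
$$
\sum_{\text{firings}}\phi(x)\le\sum_{\text{firings}}\phi^+(x)\le(1+\beta)\Big(S+\frac\Lambda\beta\Big)\qquad\text{for every }x\in Q.
\tag{12}
$$
The stopping rule ensures $S\le2\Lambda/\beta^2+1$. So the right side of (12) is at most $5\Lambda/\beta^2$ on every run.

**Privacy.** Fix the output of Lemma 2. The final output is then a function of the transcript of test outcomes. Earlier outcomes determine the next feature, its threshold, and whether to stop. They also determine the outcome of a thick test.

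Fix a transcript, and add a record $x$ to $\mu'$. For a thin test, the conditional probability of not firing cannot increase. The probability of firing increases by a factor of at most $\exp(\beta^2\phi(x)/(10\Lambda))$. By (12), the probability of the whole transcript increases by a factor of at most $e^{1/2}<2$.

Now add $x$ to the data before subsampling. It is omitted with probability $1-q$ and retained with probability $q$. The probability of each transcript is therefore multiplied by a factor in
$$
[1-q,1+q]\subseteq[e^{-\varepsilon'/2},e^{\varepsilon'/2}].
$$
Composition with Lemma 2 proves the privacy claim.

**Accuracy.** By Bernstein's inequality, each $\phi$ satisfies
$$
|\mu'(\phi)-q\mu_Q(\phi)|\le\beta q\mu_Q(\phi)+\Lambda/\beta
$$
except with probability $2e^{-\Lambda}$. Each test noise satisfies $|Z|\le10\Lambda^2/\beta^2$ except with probability $e^{-\Lambda}$.

Combine these events with Lemma 2, and recall that $v_\phi\ge\zeta$. With probability at least $1-p$, every test satisfies
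$$
|Y-\mu_Q(\phi)|\le\beta\mu_Q(\phi)+\beta mv_\phi+\sigma_\phi,\qquad|\widehat m-m|\le\sigma_\phi.
\tag{13}
$$

Assume (13). If $\phi$ fires, then $(1+\beta)\mu_Q(\phi)>(1+4\beta)mv_\phi$, and so $\mu_Q(\phi)>(1+2\beta)mv_\phi$. In particular, nothing fires if $m=0$. If $m>0$, averaging (12) over the records gives
$$
(1+2\beta)S\le(1+\beta)(S+\Lambda/\beta).
$$
Thus $S\le2\Lambda/\beta^2$ throughout, and the procedure ends with a full scan in which nothing fires. Applying (13) to that scan gives
$$
(1-\beta)\mu_Q(\phi)\le(1+6\beta)mv_\phi+6\sigma_\phi.
$$
Since $\beta\le1/10$, part (ii) follows. ∎

### A.4 Proof of Lemma 4

The two measures have equal mass, so we may assume $f(0)=0$. Apply Lemma 1. For each $Q\in\mathcal Q_j$, use the run with $a=a_Q$, and drop the superscripts.

**From upper bounds to absolute errors.** Put $e_\phi=\rho_Q(\phi)-\rho(Q)u_\phi$. Since $\Phi_Q$ sums to one, Lemma 3(i) gives $\sum_{\phi\in\Phi_Q}e_\phi\ge-12\beta_j\rho(Q)$. Using $|t|=2[t]_+-t$, we obtain
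$$
\sum_{\phi\in\Phi_Q}|e_\phi|\le12\beta_j\rho(Q)+14\sum_{\phi\in\Phi_Q}\sigma_\phi+2\sum_{\phi\in\Phi_Q}[e_\phi-7\sigma_\phi]_+.
$$
The same bound holds for $\rho'$. In addition,
$$
\sum_{\phi\in\Phi_Q}u_\phi\,|\rho(Q)-\rho'(Q)|\le3\big(|\rho(Q)-\widehat n_Q|+|\rho'(Q)-\widehat n_Q|\big).
$$
Combining these inequalities with (4) and $|c_\phi|\lesssim h_j^2$ yields
$$
|\rho(f)-\rho'(f)|\lesssim n\alpha+\mathcal V(\rho)+\mathcal V(\rho')+\sum_jh_j^2\Big(n\beta_j+\sum_{Q\in\mathcal Q_j}\sum_{\phi\in\Phi_Q}\sigma_\phi\Big).
\tag{14}
$$
By (7), $\sum_jh_j^2n\beta_j\lesssim n\alpha$.

**Summing the tolerances.** Write $r=r_j$. Equations (3) and (7) give $\Lambda\lesssim\log(2ra_Q)$, so
$$
\varepsilon\sigma_\phi\lesssim(ra_Q)^{4\gamma}\min\big\{a_\phi^{(d-1)/2},\,r^2\big\}.
$$
Put $\kappa=2(d-3)/(d-1)\ge0$. There are two cases.

- Suppose $a_Q\le r^6$. The inequality $\min\{x,y\}\le x^ty^{1-t}$ with $t=2/(d-1)$ bounds the minimum by $a_\phi r^\kappa$. By (5), $\varepsilon\sum_{\phi\in\Phi_Q}\sigma_\phi\lesssim r^{\kappa+28\gamma}E_Q$.
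- Suppose $a_Q>r^6$. Then $(ra_Q)^{4\gamma}r^2\le\sqrt{a_Q}$. By (5), $\varepsilon\sum_{\phi\in\Phi_Q}\sigma_\phi\lesssim\sqrt{a_Q}\,|\Phi_Q|\lesssim E_Q$.

Summing over $Q$ and using (2) and (5),
$$
h_j^2\sum_{Q\in\mathcal Q_j}\sum_{\phi\in\Phi_Q}\sigma_\phi\lesssim n\alpha\,r_j^{1-d/2+\kappa+28\gamma}.
$$
For every integer $d\ge3$,
$$
1-\frac d2+\kappa=-\frac{d^2-7d+14}{2(d-1)}\le-\frac13,
$$
because $(d-4)(3d-11)\ge0$. Since $28\gamma=0.28$, the level-$j$ contribution is $O(n\alpha\,r_j^{-1/20})$. These contributions sum to $O(n\alpha)$, uniformly in $f$. ∎

## Appendix B. Proof of the lower bounds

### B.1 Proof of Theorem 2

Put $w=\lfloor1/\varepsilon\rfloor$, fix an integer $1\le k\le n/w$, and let $h=k^{-1/d}$. Choose points $z_1,\dots,z_k\in\mathcal X$ and smooth bumps $\psi_i$ with disjoint supports, such that $\psi_i(z_i)=1$ and $\psi_i(0)=0$. Their gradients can be taken to be $O(1/h)$ and their Hessians $O(1/h^2)$.

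For any signs, $h^2\sum_i\pm\psi_i$ becomes convex after adding $C|x|^2$. It is thus a difference of two convex $O(1)$-Lipschitz functions. Hence
$$
\mathsf D(\mu/n,\nu)\gtrsim h^2\sum_i|\mu(\psi_i)/n-\nu(\psi_i)|.
$$

Draw $b\in\{0,1\}^k$ uniformly. Place the $i$-th group of $w$ records at $z_i$ if $b_i=1$, and place all other records at the origin. Guess that $b_i=1$ exactly when $\nu(\psi_i)\ge w/(2n)$. A wrong guess contributes at least $w/(2n)$ to the sum above.

By group privacy, flipping $b_i$ is protected with parameters $(1,ew\delta)$, and $ew\delta\le1/2$. Each guess is therefore wrong with probability at least $1/(2(1+e))$. The expected error is $\gtrsim k^{1-2/d}/N$. Take $k=\lfloor n/w\rfloor\asymp N$ for $d\ge2$, and $k=1$ for $d=1$. ∎

### B.2 Proof of Theorem 3

**The datasets.** Write points as $(y,t)\in[0,1]^{d-1}\times[0,1]$, and let $1/h$ be a large integer. Divide $[0,1]^{d-1}$ into $k=h^{1-d}$ cubes of side $h$. In the concentric half-size copy of the $i$-th cube, take a grid $G_i$ of $M\asymp h^{1-d}$ points with spacing $h^2$.

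Let $\ell$ be an affine function with values in $[1/4,3/4]$ on $[0,1]^{d-1}$. For $b\in\{0,1\}^k$, define $\mu_b$ by placing $\binom ds$ records at
$$
(y,\ \ell(y)+sh^2)
$$
for each $i$, each $y\in G_i$, and each $0\le s\le d$ with $s\equiv b_i\pmod 2$. Every such dataset has $n=2^{d-1}kM$ records.

Set $\varepsilon=c/\sqrt M$ for a small constant $c$. Then $\varepsilon\asymp n^{-1/4}$ and $h^2\asymp N^{-4/(3d-3)}$.

**The moments barely detect a bit.** Extend $\Psi$ by zero outside $\mathcal X$. Flipping $b_i$ changes the moment vector by $\pm w_i$, where
$$
w_i=\sum_{y\in G_i}\Delta_y(\ell),\qquad \Delta_y(\ell)=\sum_{s=0}^d(-1)^s\binom ds\Psi(y,\ell(y)+sh^2).
$$
Draw the coefficients of $\ell$ from a fixed smooth density $\pi$, compactly supported among the admissible affine functions.

For $y\ne y'$, choose an affine function $g$ with $g(y)=h^2$ and $g(y')=0$, whose coefficients are $O(h^2/|y-y'|)$. Adding a multiple of $g$ to $\ell$ leaves $\Delta_{y'}$ unchanged. Changing variables in each term of $\Delta_y$ therefore gives
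$$
\mathbb E\langle\Delta_y,\Delta_{y'}\rangle=\int\big\langle\Psi(y,\ell(y)),\Delta_{y'}(\ell)\big\rangle\sum_{s=0}^d(-1)^s\binom ds\pi(\ell-sg)\,\mathrm d\ell.
$$
The sum is a $d$-th finite difference of $\pi$, so the integral is $O((h^2/|y-y'|)^d)$. These bounds sum to $O(1)$ over $y'$ in a $(d-1)$-dimensional grid of spacing $h^2$. Thus $\mathbb E|w_i|^2\lesssim M$.

Fix $\ell$ with $k^{-1}\sum_i|w_i|^2\lesssim M$. Flipping $b_i$ changes the law of the observation by at most $\varepsilon|w_i|/2$ in total variation. For small $c$, the average of these bounds is at most $1/2$. Under uniform $b$, every decoder consequently makes at least $k/4$ bit errors in expectation.

**Convex queries detect the bits.** Choose a smooth $\psi_i$, supported in the $i$-th cube, that equals $h^2$ on $G_i$ and has gradient and Hessian $O(1)$. For $I\subseteq\{1,\dots,k\}$, put
$$
g_I(y,t)=\Big[\ell(y)+\sum_{i\in I}\psi_i(y)-t\Big]_+.
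$$
After adding $C|y|^2$, this is a maximum of two convex functions. So $g_I$ is a difference of convex $O(1)$-Lipschitz functions. Only records with $s=0$ contribute to its sum, and
$$
\mu_b(g_I)=h^2M\,|\{i\in I:b_i=0\}|.
$$
Given $b$ and $b'$, let $I$ be the larger of $\{i:b_i<b_i'\}$ and $\{i:b_i>b_i'\}$. This gives
$$
\mathsf D(\mu_b/n,\mu_{b'}/n)\gtrsim\frac{h^2}{k}\,|\{i:b_i\ne b_i'\}|.
$$
Decode $\nu$ by choosing the nearest $\mu_{b'}/n$ in $\mathsf D$. The triangle inequality and the bound on bit errors give $\mathbb E\,\mathsf D(\mu_b/n,\nu)\gtrsim h^2$. ∎

## Appendix C. Several examples of query classes

If $g$ is a difference of two convex $L$-Lipschitz functions, then $|P(g)-P'(g)|\le2L\,\mathsf D(P,P')$. We apply this to the examples of Section 3.

**Clustering.** For any finite set of centers in $\mathcal X$,
$$
\min_z|x-z|^2=|x|^2-\max_z\{2\langle z,x\rangle-|z|^2\}.
$$
Both functions on the right are convex and $2\sqrt d$-Lipschitz on $\mathcal X$.

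**Optimal transport.** Kantorovich duality states that $W_2^2(P,\pi)=\sup_g\{P(g^c)+\pi(g)\}$, where $g$ ranges over continuous functions and $g^c(x)=\min_{z\in\mathcal X}\{|x-z|^2-g(z)\}$. Each $g^c$ decomposes as in the clustering example, an observation also used by Chizat et al. (2020). Hence
$$
|W_2^2(P,\pi)-W_2^2(P',\pi)|\le4\sqrt d\,\mathsf D(P,P').
$$

**ReLU networks.** The path norm is the sum, over input-to-output paths, of the products of absolute weights. By induction, a neuron of path norm $L$ computes a difference $g_1-g_2$ of convex $L$-Lipschitz functions. Affine combinations preserve this property, and so does the activation, since $[g_1-g_2]_+=\max\{g_1,g_2\}-g_2$.

**Smooth queries.** If the first and second derivatives of $g$ are bounded by $1$, then $g+d|x|^2$ and $d|x|^2$ are convex and $O(1)$-Lipschitz.
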